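\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks=true, linkcolor=black, urlcolor=black, citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A short convergence proof for preconditioned second-order\\ convex splitting with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen and Sun proved that their preconditioned second-order convex splitting algorithm with extrapolation converges to a critical point when an auxiliary energy has the Kurdyka-\L ojasiewicz (KL) property. We give a short, self-contained proof of this theorem. The desingularizing function is evaluated at a tail sum of squared steps instead of an energy gap, and convergence follows from the monotonicity of one scalar sequence. The proof needs no uniformized KL property, no induction to confine the iterates, and no delayed recurrence for the step lengths. It also gives the local rates, covers the variant with gradient extrapolation, and relaxes the step size condition from $\delta t<1/(2L)$ to $\delta t<2/(3L)$.
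\end{abstract}

\paragraph{MSCodes.} 65K10, 90C26, 49J52.

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\begin{equation}\label{eq:problem}
    \min_{u\in X} E(u)=H(u)+F(u)
\end{equation}
on a finite-dimensional Hilbert space $X$. The function $H$ is proper, closed and convex. The function $F$ may be nonconvex, and its gradient $f=\nabla F$ is Lipschitz continuous with constant $L>0$.

To solve \eqref{eq:problem}, Shen and Sun \cite{ShenSun} discretize the gradient flow of $E$ by the second-order backward differentiation formula, treat $f$ by an Adams-Bashforth rule, and add a preconditioned proximal term centered at $y^n=u^n+\beta_n(u^n-u^{n-1})$. The resulting method, BapDCA$_{\mathrm e}$, is
\begin{equation}\label{eq:scheme}
    \mathbf 0\in\frac{3u^{n+1}-4u^n+u^{n-1}}{2\delta t}+M(u^{n+1}-y^n)+\partial H(u^{n+1})+2f(u^n)-f(u^{n-1}),
\end{equation}
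with $M$ positive semidefinite and $\beta_n\in[0,1]$. Their main result \cite[Theorem 1]{ShenSun} assumes that $\delta t<1/(2L)$, that $E$ is level-bounded, and that an auxiliary energy $A(x,y)$ is a Kurdyka-\L ojasiewicz (KL) function. It concludes that the iterates have finite length and converge to a critical point of $E$.

The established way to prove such a result starts from a descent estimate and a subgradient estimate for $A$, and then has to overcome two obstacles. The first is a delay: the subgradient is bounded by two earlier steps, whereas the descent controls the next one. After setting aside the case in which $A$ reaches its limit in finitely many steps, one derives and sums a recurrence for three consecutive step lengths; see \cite{ShenSun}, \cite[Lemma 3]{BC} and \cite[Lemma A.1]{LFP}. The second obstacle is that the KL inequality is local. One either confines the iterates to a small ball by induction \cite[Lemma 2.6]{ABS}, \cite[Lemma 3.5]{iPiano}, or makes the inequality uniform on the set of all accumulation points by a covering argument \cite[Lemma 6]{BST}. This step is left implicit in \cite{ShenSun}. The shortest complete route we know is to check the hypotheses of the abstract theorem \cite[Theorem 10]{Ochs}, whose proof then has to deal with both obstacles.

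Our contribution is a proof that disposes of each obstacle in a few lines. Let $r_n^2$ be the sum of the squares of the three step lengths involved, and let $t_n$ be a fixed multiple of $\sum_{k\ge n}r_k^2$. The decrement of $t_n$ controls all three steps by definition, so there is no delay. We fix one accumulation point $\bar u$ and show that
\[
    \min\{\|u^n-\bar u\|,\rho\}+\Psi(t_n)
\]
is eventually nonincreasing, where $\rho$ is the radius of the KL neighborhood and $\Psi$ is an explicit concave function. This sequence tends to zero along a subsequence, hence it tends to zero. We also bypass the varying difference-of-convex decomposition of \cite{ShenSun}, whose convexity is the source of the restriction $\delta t<1/(2L)$.

Several ingredients have clear precedents. The descent computation is the usual one for inertial methods \cite{iPiano}. Deducing integrability from a bound on the tail integral of a square is an idea from evolution equations: our argument is a discrete counterpart, for general desingularizing functions, of a lemma of Feireisl and Simondon \cite[Lemma 7.1]{FS}. Two-case estimates with an extra square root appear in the analysis of time-stepping schemes \cite{MP,AMPV}, and recently in the work of Yang \cite{Yang}, who applies such a modified function to the energy gap after uniformization. The truncated distance is a condensed form of the confinement argument in \cite{ABS}. What we add is the combination of the tail sum and the truncated distance in a single monotone quantity.

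Section \ref{sec:prelim} lists the definitions and the textbook facts we use. Section \ref{sec:algo} states the algorithm, proves global convergence and the local rates, and then treats the unified framework of \cite{ShenSun}. Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

For a self-adjoint positive semidefinite operator $M$ on $X$, we write $\|u\|_M^2=\langle Mu,u\rangle$, and $\|M\|$ is the operator norm. The symbol $\partial$ stands for the limiting subdifferential, and $x$ is a critical point of $h$ if $\mathbf 0\in\partial h(x)$.

We use two standard facts. First, $\partial$ is the usual subdifferential on convex functions, and adding a $C^1$ function shifts it by the gradient \cite[Proposition 8.12 and Exercise 8.8(c)]{RW}. In particular, $\partial E=\partial H+f$. Second, integrating $f$ along a segment gives
\begin{equation}\label{eq:smooth}
    F(v)\le F(u)+\langle f(u),v-u\rangle+\frac L2\|v-u\|^2\qquad\text{for all }u,v\in X.
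\end{equation}

\begin{definition}[KL property and KL exponent \cite{ABS,BST}]\label{def:KL}
A proper closed function $h$ has the \emph{KL property} at a critical point $\bar x$ if there are $\rho,\nu>0$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$ such that
\begin{itemize}
    \item[(i)] $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ on $(0,\nu)$;
    \item[(ii)] whenever $\|x-\bar x\|<\rho$ and $0<h(x)-h(\bar x)<\nu$,
    \begin{equation}\label{eq:KL}
        \psi'\big(h(x)-h(\bar x)\big)\dist(\mathbf 0,\partial h(x))\ge1.
    \end{equation}
\end{itemize}
If one can take $\psi(s)=as^{1-\theta}$ with $a>0$ and $\theta\in[0,1)$, then $h$ has \emph{KL exponent} $\theta$ at $\bar x$. A \emph{KL function} is one that has the KL property at each of its critical points.
\end{definition}

As in \cite{ShenSun}, we assume throughout that $E$ is level-bounded, that is, all its sublevel sets are bounded.

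\section{Algorithm formulation and convergence analysis}\label{sec:algo}

We first write the two algorithms of \cite{ShenSun} in a common form. We then derive the estimates that hold without the KL property, and use them to prove the convergence theorems.

\subsection{Preconditioned second-order algorithm with extrapolation}

Fix a self-adjoint positive semidefinite operator $M$ and numbers $\hat\omega\ge0$ and $\delta t>0$ such that
\begin{equation}\label{eq:step}
    c:=\frac1{\delta t}-\Big(\hat\omega+\frac12\Big)L>0 .
\end{equation}

\begin{algorithm}[H]
\caption{Second-order convex splitting with extrapolation and preconditioning \cite{ShenSun}}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $u^0\in\dom H$, $u^{-1}\in X$, $\beta_n\in[0,1]$ and $\omega_n\in[0,\hat\omega]$. For $n=0,1,\dots$, do Steps 2 and 3.
\State Form $y^n=u^n+\beta_n(u^n-u^{n-1})$ and $p^n=\frac{1}{2\delta t}(u^n-u^{n-1})-f(u^n)-\omega_n\big(f(u^n)-f(u^{n-1})\big)$.
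\State Compute
\[
    u^{n+1}=\arg\min_u\Big\{H(u)+\frac{3}{4\delta t}\|u-u^n\|^2-\langle p^n,u\rangle+\frac12\|u-y^n\|_M^2\Big\}.
\]
\end{algorithmic}
\end{algorithm}

The objective in Step 3 is proper, closed and strongly convex, so $u^{n+1}\in\dom H$ is well defined. The choice $\omega_n=\hat\omega=1$ and $u^{-1}=u^0$ gives BapDCA$_{\mathrm e}$, that is, \eqref{eq:scheme}. In that case \eqref{eq:step} reads $\delta t<2/(3L)$, which includes the range $\delta t<1/(2L)$ of \cite{ShenSun}.

From now on, $\{u^n\}_n$ is generated by Algorithm \ref{alg:main}. Put $d^n=u^n-u^{n-1}$ and
\[
    N=\frac{3}{2\delta t}I+M,\qquad Q=\Big(\frac1{2\delta t}+\hat\omega L\Big)I+M,
    \qquad\text{so that}\qquad N-\frac L2I=Q+cI .
\]
The optimality condition of Step 3 is
\begin{equation}\label{eq:opt}
    b^n-Nd^{n+1}-f(u^n)\in\partial H(u^{n+1}),\qquad
    b^n:=\frac{d^n}{2\delta t}-\omega_n\big(f(u^n)-f(u^{n-1})\big)+\beta_nMd^n .
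\end{equation}
The auxiliary energy and its subdifferential are
\begin{equation}\label{eq:A}
    A(x,y)=E(x)+\frac12\|x-y\|_Q^2,\qquad
    \partial A(x,y)=\big(\partial E(x)+Q(x-y)\big)\times\{Q(y-x)\}.
\end{equation}
This is exactly the function $A$ of \cite{ShenSun} when $\hat\omega=1$, and their $\hat A$ in general. We abbreviate
\[
    A_n=A(u^n,u^{n-1})\quad(n\ge0),\qquad
    r_n=\big(\|d^{n-1}\|^2+\|d^n\|^2+\|d^{n+1}\|^2\big)^{1/2}\quad(n\ge1).
\]

\subsection{Global subsequence convergence}

Both basic estimates come straight from \eqref{eq:opt}.

\begin{proposition}\label{prop:descent}
For all $n\ge0$,
\begin{equation}\label{eq:descent}
    A_{n+1}+c\|d^{n+1}\|^2\le A_n .
\end{equation}
For all $n\ge1$, there is $g^n\in\partial E(u^n)$ with $\|g^n\|\le Dr_n$, where $D=\|Q\|+\|N\|+L$.
\end{proposition}

\begin{proof}
The Cauchy-Schwarz inequality and the Lipschitz continuity of $f$ give
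\[
    \langle b^n,d^{n+1}\rangle
    \le\Big(\frac1{2\delta t}+\hat\omega L\Big)\|d^n\|\|d^{n+1}\|+\|d^n\|_M\|d^{n+1}\|_M
    \le\frac12\|d^n\|_Q^2+\frac12\|d^{n+1}\|_Q^2 .
\]
Bound the increment of $H$ by convexity and \eqref{eq:opt}, and the increment of $F$ by \eqref{eq:smooth}. Then
\begin{align*}
    E(u^{n+1})-E(u^n)&\le\langle b^n-Nd^{n+1},d^{n+1}\rangle+\frac L2\|d^{n+1}\|^2\\
    &\le\frac12\|d^n\|_Q^2-\frac12\|d^{n+1}\|_Q^2-c\|d^{n+1}\|^2,
\end{align*}
which is \eqref{eq:descent}. Next, $g^n:=b^{n-1}-Nd^n+f(u^n)-f(u^{n-1})$ lies in $\partial E(u^n)$ by \eqref{eq:opt}, and its norm is at most $\|Q\|\|d^{n-1}\|+(\|N\|+L)\|d^n\|\le Dr_n$.
\end{proof}

Summing \eqref{eq:descent} yields the tail estimate on which the proof rests.

\begin{lemma}\label{lem:tail}
The sequence $\{u^n\}_n$ is bounded, $r_n\to0$, and $A_n$ and $E(u^n)$ have a common finite limit $\zeta$. Moreover, with $e_n=E(u^n)-\zeta$ and $K=3+\frac3c\big(1+\frac12\|Q\|\big)$,
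\begin{equation}\label{eq:tail}
    t_n:=\frac1K\sum_{k\ge n}r_k^2\le\max\{r_n^2,e_n\}\qquad\text{for all }n\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $E(u^n)\le A_n\le A_0$, the iterates lie in a compact sublevel set of $E$, on which the closed function $E$ is bounded below. Hence $A_n$ decreases to a finite limit $\zeta$, and \eqref{eq:descent} gives $c\sum_{k>n}\|d^k\|^2\le A_n-\zeta$. Thus $r_n\to0$ and $E(u^n)\to\zeta$. Finally,
\[
    \sum_{k\ge n}r_k^2\le3\sum_{k\ge n-1}\|d^k\|^2
    \le3r_n^2+\frac3c\Big(e_n+\frac12\|d^n\|_Q^2\Big)\le K\max\{r_n^2,e_n\}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:critical}
Every accumulation point $\bar u$ of $\{u^n\}_n$ satisfies $E(\bar u)=\zeta$ and $\mathbf 0\in\partial E(\bar u)$.
\end{proposition}

\begin{proof}
For each $v\in X$, we have $H(v)\ge H(u^n)+\langle g^n-f(u^n),v-u^n\rangle$. Since $g^n\to\mathbf 0$, passing to the limit along a subsequence converging to $\bar u$ gives
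\[
    H(v)\ge\zeta-F(\bar u)-\langle f(\bar u),v-\bar u\rangle .
\]
Taking $v=\bar u$ shows $E(\bar u)\ge\zeta$, and $E(\bar u)\le\zeta$ because $E$ is closed. The displayed inequality now says that $-f(\bar u)\in\partial H(\bar u)$.
\end{proof}

\subsection{Convergence results}

We now bring in the KL property.

\begin{assumption}\label{ass:KL}
The function $A$ is a KL function (the hypothesis of \cite{ShenSun}), or $E$ is a KL function.
\end{assumption}

By \eqref{eq:A}, $A(x,x)=E(x)$ and $\partial A(x,x)=\partial E(x)\times\{\mathbf 0\}$. So if $\bar u$ is critical for $E$, then $(\bar u,\bar u)$ is critical for $A$, and a KL inequality for $A$ at $(\bar u,\bar u)$ restricts on the diagonal to one for $E$ at $\bar u$, with the same $\psi$. Thus $E$ is a KL function in both cases.

\begin{theorem}\label{thm:global}
Suppose that \eqref{eq:step} and Assumption \ref{ass:KL} hold. Then the iterates of Algorithm \ref{alg:main} have the following properties.
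\begin{itemize}
    \item[\rm(i)] $\dist(\mathbf 0,\partial A(u^{n+1},u^n))\to0$.
    \item[\rm(ii)] $\{A(u^{n+1},u^n)\}_n$ is nonincreasing with limit $\zeta=\lim_nE(u^n)$, and $\{u^n\}_n$ is bounded.
    \item[\rm(iii)] $\{u^n\}_n$ converges to a critical point of $E$, and $\sum_{n=0}^\infty\|u^{n+1}-u^n\|<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) holds because $(g^n+Qd^n,-Qd^n)\in\partial A(u^n,u^{n-1})$ tends to zero. Part (ii) is contained in Proposition \ref{prop:descent} and Lemma \ref{lem:tail}.

For (iii), fix an accumulation point $\bar u$. By Proposition \ref{prop:critical}, it is critical and $e_n=E(u^n)-E(\bar u)$. Take $\rho$, $\nu$ and $\psi$ from the KL property of $E$ at $\bar u$, and define the increasing concave function
\[
    \Psi(t)=K\big(2\sqrt t+D\psi(t)\big),\qquad 0\le t<\nu .
\]
Since $t_n\downarrow0$ and $e_n\to0$, there is $n_0\ge1$ such that $t_n,e_n<\nu$ for all $n\ge n_0$. We claim that
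\begin{equation}\label{eq:key}
    r_n\le\Psi(t_n)-\Psi(t_{n+1})\qquad\text{whenever }n\ge n_0\text{ and }\|u^n-\bar u\|<\rho .
\end{equation}
Both sides vanish if $t_n=0$. Otherwise, \eqref{eq:tail} leaves two possibilities. If $t_n\le r_n^2$, then $r_n/\sqrt{t_n}\ge1$. If $t_n\le e_n$, then $Dr_n\psi'(t_n)\ge\|g^n\|\psi'(e_n)\ge1$ by the concavity of $\psi$ and \eqref{eq:KL}. Either way,
\begin{equation}\label{eq:slope}
    r_n\Psi'(t_n)\ge K .
\end{equation}
Concavity now gives $\Psi(t_n)-\Psi(t_{n+1})\ge\Psi'(t_n)(t_n-t_{n+1})=\Psi'(t_n)r_n^2/K\ge r_n$, as claimed.

It follows that
\[
    V_n:=\min\{\|u^n-\bar u\|,\rho\}+\Psi(t_n)
\]
is nonincreasing for $n\ge n_0$. Indeed, if $\|u^n-\bar u\|\ge\rho$, neither term can increase. If $\|u^n-\bar u\|<\rho$, the first term increases by at most $\|d^{n+1}\|\le r_n$, and the second decreases by at least $r_n$. As $V_n\to0$ along a subsequence, we get $V_n\to0$, so $u^n\to\bar u$. Therefore \eqref{eq:key} applies to all large $n$, and summing it gives, for such $n$,
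\begin{equation}\label{eq:length}
    \|u^n-\bar u\|\le\sum_{k\ge n}\|u^{k+1}-u^k\|\le\Psi(t_n)<\infty .
\end{equation}
This proves (iii).
\end{proof}

\begin{remark}
The proof uses the KL inequality only for $E$, and only at one point. The gaps $e_n$ need not be monotone or positive. It is known that the KL property can be transferred from $E$ to energies such as $A$; see \cite[Theorem 3.6]{LP}, \cite[Proposition 3.7]{JLL} and \cite{WW}. No such result is needed here.
\end{remark}

The local rates follow from \eqref{eq:slope} and \eqref{eq:length}. They have the classical form of \cite{AB}, and are those of \cite[Theorem 2]{ShenSun}.

\begin{theorem}[Local convergence rate]\label{thm:rate}
In the setting of Theorem \ref{thm:global}, let $\bar u=\lim_nu^n$. Suppose that $A$ has KL exponent $\theta$ at $(\bar u,\bar u)$, or that $E$ has KL exponent $\theta$ at $\bar u$.
\begin{itemize}
    \item[\rm(i)] If $\theta\in[0,\frac12]$, then $\|u^n-\bar u\|=O(\eta^n)$ for some $\eta\in(0,1)$.
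    \item[\rm(ii)] If $\theta\in(\frac12,1)$, then $\|u^n-\bar u\|=O\big(n^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $E$ has exponent $\theta$ at $\bar u$. An exponent can be increased after shrinking $\nu$ below $1$, so we may assume $\theta\ge\frac12$. We may also assume that every $t_n$ is positive, since otherwise the iterates are eventually constant. Use $\psi(s)=as^{1-\theta}$ in the preceding proof. Then $\Psi'(t)=O(t^{-\theta})$ as $t\downarrow0$, so \eqref{eq:slope} and \eqref{eq:length} give, for some $\gamma>0$ and all large $n$,
\[
    t_n-t_{n+1}=\frac{r_n^2}{K}\ge\gamma t_n^{2\theta},\qquad\|u^n-\bar u\|=O(t_n^{1-\theta}).
\]
For $\theta=\frac12$, we obtain $t_{n+1}\le(1-\gamma)t_n$, which proves (i). For $\theta>\frac12$, the convexity of $t\mapsto t^{1-2\theta}$ yields
\[
    t_{n+1}^{1-2\theta}-t_n^{1-2\theta}\ge(2\theta-1)\,t_n^{-2\theta}(t_n-t_{n+1})\ge(2\theta-1)\gamma .
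\]
Hence $t_n=O(n^{-1/(2\theta-1)})$, which proves (ii).
\end{proof}

\begin{remark}
Theorem 2 of \cite{ShenSun} also asserts finite termination when $A$ has exponent $0$. This case does not occur unless $X=\{\mathbf 0\}$. Indeed, let $y\to\bar u$ with $y\ne\bar u$. By \eqref{eq:A}, the gap $A(\bar u,y)-A(\bar u,\bar u)$ is positive and tends to zero, and $\dist(\mathbf 0,\partial A(\bar u,y))\le\sqrt2\|Q(\bar u-y)\|\to0$. So \eqref{eq:KL} cannot hold with $\psi'$ constant.
\end{remark}

\subsection{The unified algorithm framework}

The method pUBC$_{\mathrm e}$ \cite[Algorithm 3]{ShenSun} uses the update of Algorithm \ref{alg:main} with weights $\omega_n>0$ that are bounded by $\hat\omega$ only after some index $N_0$. Its convergence theorem \cite[Theorem 3]{ShenSun} rests on the conditions $\delta t<1/(2L)$ and $\hat\omega\delta t\le3/(4L)$; see \cite[Lemma 4]{ShenSun}. These imply $(\hat\omega+\frac12)L\delta t<\frac34+\frac14=1$, which is \eqref{eq:step}. That theorem is therefore recovered as follows.

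\begin{theorem}\label{thm:unified}
Suppose that \eqref{eq:step} and Assumption \ref{ass:KL} hold, and that the bound $\omega_n\le\hat\omega$ in Algorithm \ref{alg:main} is imposed only for $n>N_0$. Then Theorems \ref{thm:global} and \ref{thm:rate} remain valid, with $\{A(u^{n+1},u^n)\}_{n\ge N_0}$ nonincreasing.
\end{theorem}

\begin{proof}
Algorithm \ref{alg:main} allows any initial pair in $\dom H\times X$. Apply the two theorems to the run that starts from $(u^{N_0+1},u^{N_0})$.
\end{proof}

The restriction to $n\ge N_0$ cannot be dropped. For example, take $X=\mathbb R$, $H=0$, $F(u)=u^2/2$, $M=0$, $u^{-1}=u^0=1$ and $N_0=1$. Then $A_1$ does not depend on $\omega_1$, while $A_2\to\infty$ as $\omega_1\to\infty$.

\section{Conclusion}\label{sec:conclusion}

We have reproved the convergence theorem of Shen and Sun, with its local rates and its unified variant, under the weaker step size condition \eqref{eq:step}. The optimality condition gives the descent and subgradient estimates, summation gives the tail estimate \eqref{eq:tail}, and the KL inequality at one point makes $V_n$ monotone. This last step does not use the form of the scheme, so it applies to any method for which the subgradient bound, the tail estimate and Proposition \ref{prop:critical} are available with some $r_n\ge\|u^{n+1}-u^n\|$. We do not claim that \eqref{eq:step} is sharp.

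\end{document}
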